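# LEARNING WHILE CONTROLLING A CONTRACTIVE SYSTEM IN GAUSSIAN NOISE: GLOBAL CONVERGENCE, IN POLYNOMIAL TIME FOR A FIXED NUMBER OF CONTROLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unknown nonlinear system has a contractive hidden state, driven by controls and by unobserved i.i.d. disturbances. Its output is a bounded Lipschitz signal observed in Gaussian noise of known covariance. For $k$ available controls, we construct a learning rule whose average loss along a single trajectory converges almost surely to the least value attainable by any controller that knows the system. With the contraction modulus and signal bound fixed, the expected excess average loss is $O(T^{-\kappa/\log k})$, and the computation is polynomial in $T$ and the output dimension. The hidden dimension plays no role, and observability is not assumed. The order $1/\log k$ of the exponent is best possible.

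## 1. INTRODUCTION

A recurrent network used for forecasting or control often acts on the process from which it learns. That process usually has internal feedback of its own, which the network cannot see.

Kuan, Hornik and White (1990) (KHW) proved convergence of recurrent back-propagation when network recurrence is a contraction. In closing, they considered a network that learns while controlling an unknown system with internal feedback and noisy output. They observed that, because the system's recurrence is unknown, the limit need not be even locally optimal. The later convergence results of Massé and Ollivier (2020) and Lam, Sirignano and Spiliopoulos (2025) take the data to be exogenous.

This paper asks what that ignorance must cost. We place the contraction condition on the *system* and take the output noise to be Gaussian. With a fixed number of controls, a learner can then come within $\varepsilon$ of the best average loss of **all** controllers, in time polynomial in $1/\varepsilon$ and the output dimension. The degree in $1/\varepsilon$ depends on the contraction modulus, the signal bound and the number of controls. The learner needs no parametric model, resets or optimization oracle. For a continuum of controls with Lipschitz effects, we determine the slower rate that is then optimal.

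Efficient learning with a hidden state is well understood for linear systems (Simchowitz, Singh and Hazan, 2020). For nonlinear systems with an observed state, Lin et al. (2024) obtain local guarantees. The closest work concerns partially observed Markov decision processes:

- Kara and Yüksel (2023) learn nearly optimal finite-window controllers when the filter is stable and the outputs take finitely many values.
- Golowich, Moitra and Rohatgi (2022) learn finite observable models in quasi-polynomial time.
- Liu et al. (2022) obtain polynomial sample sizes under an observability condition, without an efficient algorithm.
- Uehara et al. (2023) give an efficient algorithm for continuous outputs when the hidden transitions are deterministic.

These results are not special cases of ours, since they permit noncontractive systems. None of them gives polynomial time for a nonlinear system with a random hidden state and continuous outputs. Tabulating windows of quantized outputs in $\mathbb R^v$, for example, takes a table whose logarithmic size is of order $v\log^2(1/\varepsilon)$.

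Our proof has three parts. The first is a filter stability theorem that is free of dimension and valid under arbitrary feedback. It uses the exchange of two copies of van den Berg (1993) and the bond representation of Edwards and Sokal (1988). The second adapts the implicit moment method of Liu and Li (2022) and Diakonikolas and Kane (2024) from finite Gaussian mixtures to arbitrary bounded mixing laws. The third places recursive multilevel Monte Carlo (Giles, 2008; Beck et al., 2023) inside a random mesh (Rust, 1997; Broadie and Glasserman, 2004).

## 2. HEURISTICS AND THE METHOD OF BLOCK PLANNING

In period $t=1,2,\dots$ the learner chooses a control $A_t\in\mathcal A$. The system responds with

$$R_t=\rho(R_{t-1},A_t,V_t),\qquad Y_t=\omega(R_t)+N_t\in\mathbb R^v. \tag{2.1}$$

The learner sees $Y_t$ and incurs a loss $\ell(A_t,Y_t)$. It does not see the state $R_t$, the disturbance $V_t$ or the standard Gaussian noise $N_t$. It knows neither $\rho$, nor $\omega$, nor the law of $V_t$. For the present, $\mathcal A=\{1,\dots,k\}$.

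Back-propagation through (2.1) would require the derivatives of $\rho$, which the data need not identify. We work instead with the likelihood of the observations.

Call $z=(a_1,y_1,\dots,a_m,y_m)$ a *block*. Let $\mu$ be counting measure on the controls times standard Gaussian measure on the outputs. A hidden path $\xi=(r_0,w_1,\dots,w_m)$ lists an initial state and $m$ disturbances. Together with the controls, it determines states $r_t$ and signals $x_t=\omega(r_t)$. Put

$$e(\xi,z)=\exp\sum_{t=1}^m\big(y_t\cdot x_t-|x_t|^2/2\big),\qquad L^\nu(z)=\int e(\xi,z)\,P^\nu(d\xi), \tag{2.2}$$

where $P^\nu$ is the law of $\xi$ when $r_0$ has law $\nu$. We write $L^r$ when $\nu$ is concentrated at $r$.

For a controller $\pi$, let $\pi(z)\le1$ be the product of the conditional probabilities with which it selects $a_1,\dots,a_m$. The joint law of $(\xi,z)$ is

$$e(\xi,z)\,\pi(z)\,P^\nu(d\xi)\,\mu(dz).$$

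Hence the conditional law $\Pi^\nu_z$ of $r_m$ given $z$, called the *filter*, does not depend on the controller.

If the filter forgets $\nu$ exponentially fast, a block of length $m\asymp\log(1/\varepsilon)$ summarizes the past. The next block $z'$ is then governed, nearly, by

$$p(z'|z)=\frac{L^\nu(z,z')}{L^\nu(z)}=\int L^r(z')\,\Pi^\nu_z(dr). \tag{2.3}$$

For fixed controls, $L^\nu$ is the likelihood ratio of a Gaussian mixture. Its Hermite expansion has too many terms to estimate separately. We compress it into a bilinear recurrent network whose weights are found by principal components.

To choose controls, define for nonnegative $F$

$$\operatorname{Val}F=\inf_\pi\int F\pi\,d\mu=\min_{a_1}E_{y_1}\cdots\min_{a_m}E_{y_m}F. \tag{2.4}$$

The expectations are standard Gaussian, and the second equality is backward induction. With $\ell(z')$ denoting the total loss in a block, dynamic programming across blocks reads

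$$\Psi_h(z)=\operatorname{Val}\big[p(\cdot|z)(\ell+\Psi_{h+1})\big]. \tag{2.5}$$

Sampling each of the $m$ nested expectations separately would cost $\varepsilon^{-2m}$. Multilevel sampling reduces this to a polynomial in $1/\varepsilon$ and $k^m$. Its sample points do not depend on $z$, so each $\Psi_{h+1}$ need only be stored at polynomially many points.

The learning rule thus experiments for a time, estimates (2.3), and then acts on a sampled version of (2.5). It restarts whenever elapsed time doubles, letting $m$ grow slowly. The Mathematical Appendix specifies each step and contains all proofs.

## 3. MAIN RESULTS

We first fix the standard of comparison.

**DEFINITION 3.1:** A *controller* chooses $A_t$, possibly at random, from the preceding controls and outputs. Let $J_T$ be the infimum of $E\sum_{t=1}^T\ell(A_t,Y_t)$ over all controllers and all initial states. The *regret* of a learning rule is its expected total loss over $T$ periods minus $J_T$. ♦

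The competitors may be designed with full knowledge of the system. They include recurrent networks of every size, contractive or not.

Our first condition restricts the system's recurrence.

**ASSUMPTION A.1:** The state space is a Polish metric space with metric $d\le1$, and $\rho$ is measurable. For known $c\in(0,1)$ and $B\ge1$, and all $r,r',a,w$,

$$d(\rho(r,a,w),\rho(r',a,w))\le c\,d(r,r'),\qquad |\omega(r)-\omega(r')|\le B\,d(r,r'),\qquad|\omega(r)|\le B.\quad ♦$$

Here $|\cdot|$ is the Euclidean norm. This is the contraction condition of KHW, without differentiability.

**ASSUMPTION A.2:** $\{V_t\}$ is i.i.d. with values in a Polish space, and $\{N_t\}$ is i.i.d. $N(0,I_v)$. The two sequences are independent of each other and of the controller's randomization. ♦

Any known nonsingular covariance reduces to this case, so $B$ measures the signal in units of the noise.

**ASSUMPTION A.3:** The loss $\ell\ge0$ is known and measurable, and $E\,\ell(a,x+N_1)^2\le1$ for all $a$ and all $|x|\le2B$. ♦

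After rescaling, this covers bounded losses and the squared error of an output coordinate. The expected loss in a period is at most one.

We consider two kinds of control set.

**ASSUMPTION A.4:** Either

(a) $\mathcal A=\{1,\dots,k\}$ with $k\ge2$; or

(b) $\mathcal A=[0,1]$, and both $d(\rho(r,a,w),\rho(r,a',w))$ and $E|\ell(a,x+N_1)-\ell(a',x+N_1)|$ are at most $B|a-a'|$, for all $r,w$ and $|x|\le B$. ♦

In counting operations we charge unit cost for real arithmetic, a Gaussian draw or an evaluation of $\ell$. A symmetric eigendecomposition is charged the usual cubic cost.

**THEOREM 3.2:** Suppose that Assumptions A.1–A.3 hold. There are constants $C,\kappa>0$, depending only on $c$ and $B$, and learning rules using only $c,B,\mathcal A,v$ and $\ell$, with the following properties for every initial state and every $T\ge1$.

(a) Under A.4(a), the regret is at most $C\,(T^{1-\kappa/\log k}+v^6)$.

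(b) Under A.4(b), the regret is at most $C\,(Te^{-\kappa\sqrt{\log T}}+v^6)$.

Each rule uses at most $Cv^4t$ operations in period $t$. ♦

Conditioning on the state and history at time $n$ shows that $J_{n+n'}\ge J_n+J_{n'}$. Hence $\ell^*=\lim J_n/n=\sup J_n/n$ exists.

**COROLLARY 3.3:** Given Assumptions A.1–A.4, every controller satisfies $\liminf_T T^{-1}\sum_{t\le T}\ell(A_t,Y_t)\ge\ell^*$ with probability one. Under the rules of Theorem 3.2, this average converges to $\ell^*$ with probability one. ♦

These results rest on the following property of the filter. Let $\Delta(z)$ be the supremum of $|\int f\,d\Pi^\nu_z-\int f\,d\Pi^{\nu'}_z|$ over 1-Lipschitz functions $f$.

**THEOREM 3.4:** Given Assumptions A.1, A.2 and A.4(a), there are $C$ and $\lambda\in(0,1]$, depending only on $c$ and $B$, such that

$$\int\Delta\,L^\nu\pi\,d\mu\le Ce^{-\lambda m}$$

for all initial laws $\nu,\nu'$, all controllers $\pi$ and all even block lengths $m$. ♦

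The transition laws here may be mutually singular, so the classical mixing conditions (Atar and Zeitouni, 1997) are unavailable. The dimension-free result of Whiteley (2021) concerns linear hidden dynamics and log-concave likelihoods.

The next result shows that the forms of both rates are correct, and that the noise is needed.

**THEOREM 3.5:** Let $c\in(0,1)$, $B=1$ and $T\ge100$. In each case below there is a loss for which every learning rule, whatever its computational cost, has the stated regret on some system and initial state.

(a) Under A.1–A.3 and A.4(a), with $v=1$: at least $c\,T^{1-2\log(1/c)/\log k}/(24\log T)$.

(b) Under A.1–A.3 and A.4(b), with $v=1$: at least $Te^{-C\sqrt{\log T}}$, where $C$ depends only on $c$.

(c) Under A.1–A.3 and A.4(a), but with $N_t\equiv0$ and $k=v=2$: at least $T/2-1$. ♦

For example, suppose the system is an Elman network, $R_t=G(\gamma X_t+\delta R_{t-1})$, with signal $\alpha+\beta R_t$. Let $X_t$ be any function of $(A_t,V_t)$ with $|X_t|\le1$, and let the activation $G$ have Lipschitz constant $c_G$. The weight restriction B.3(b) of KHW implies $c_G\|\delta\|\le c$ for some $c<1$. The ball of radius $c_G\|\gamma\|/(1-c)$ about the rest state is then invariant. After rescaling the metric, A.1 holds on this ball. The constant $B$ depends on $c$, $c_G\|\gamma\|$, $\|\beta\|$ and the signal at rest, but not on the number of hidden units.

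The forecasting form of the question raised by KHW is case (b), with $\ell(a,y)$ proportional to $(y_1-a)^2$. The forecast itself moves the system. Corollary 3.3 gives convergence to the globally least mean square error.

## 4. SUMMARY AND CONCLUDING REMARKS

For a contractive system observed in Gaussian noise, ignorance of the recurrence does not prevent globally optimal control. With a fixed number of controls it costs only polynomial time, in any hidden or observed dimension. The noise is essential: without it, no uniform rate of learning exists.

The rule is not back-propagation, and we do not claim that a gradient method attains these bounds. Nor is it offered as a practical procedure, since the value of $\kappa$ given by the proof is exponentially small in a power of $B/(1-c)$. The correct dependence on these constants remains open, as does the case of an unknown noise law.

## MATHEMATICAL APPENDIX

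The letter $C$ denotes constants depending only on $c$ and $B$. The control set is finite unless we say otherwise.

The measure $\pi\,d\mu$ is the law of a block when the signal is zero. Under it, $y_t$ is standard Gaussian given $(a_1,y_1,\dots,y_{t-1},a_t)$. If $u_t$ is a bounded function of those variables, successive conditioning gives

$$\int\exp\sum_t\big(y_t\cdot u_t-|u_t|^2/2\big)\,\pi\,d\mu=1. \tag{M1}$$

**LEMMA 1:** For any controller and any block length:

(a) $\int (L^\nu)^2/L^{\nu'}\,\pi\,d\mu\le C$ for all $\nu,\nu'$.

(b) If $\int G^2L^r\pi\,d\mu\le Q^2$ for every $r$, then $r\mapsto\int GL^r\pi\,d\mu$ is $CQ$-Lipschitz. ♦

**PROOF:** Let $\xi,\xi'$ start at $r,r'$ and share their disturbances. Then $|x_t-x'_t|\le Bc^td(r,r')$. With $u_t=2x_t-x_t'$,

$$e(\xi,z)^2/e(\xi',z)=\exp\sum_t\big(y_t\cdot u_t-|u_t|^2/2+|x_t-x_t'|^2\big).$$

By (M1), the integral is at most $\exp\{B^2d(r,r')^2/(1-c^2)\}\le1+Cd(r,r')^2$. The function $s^2/t$ is jointly convex, so the bound survives averaging over hidden paths. This gives (a). It also bounds the chi-square divergence between $L^r\pi$ and $L^{r'}\pi$ by $Cd(r,r')^2$, and Cauchy–Schwarz gives (b). ∎

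**PROOF OF THEOREM 3.4:** Let $\Delta_0(z)$ be the total variation distance between the two conditional laws of $\mathbf w=(w_{m/2+1},\dots,w_m)$. The state $r_m$ is within $c^{m/2}$ of a function of $\mathbf w$ and the controls. Thus $\Delta\le\Delta_0+2c^{m/2}$, and it suffices to treat $\Delta_0$.

*Step 1: two copies.* Let a fair coin $\iota\in\{1,0\}$ select $\nu$ or $\nu'$, and put $w_0=(\iota,r_0)$. The path $\xi=(w_0,\dots,w_m)$ has a product law $P$. Put $L=(L^\nu+L^{\nu'})/2$. The conditional probability of $\iota=1$ given $z$ is $\theta=L^\nu/(2L)$.

Draw $z$ from this model, and draw $\xi,\xi'$ independently from the conditional law given $z$. The joint law $\mathbb P$ has density $e(\xi,z)e(\xi',z)/L(z)$ with respect to $\mathbb Q=P\otimes P\otimes\pi\mu$. Jensen's inequality gives $L^{-2}\le\int e(\xi'',z)^{-2}P(d\xi'')$. Applying (M1) with $u_t=2(x_t+x'_t-x''_t)$, we obtain

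$$E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{19B^2m}. \tag{M2}$$

For $\sigma\in\{\pm1\}^{\{0,\dots,m\}}$, let $\xi^\sigma$ take coordinate $t$ from $\xi$ if $\sigma_t=1$, and from $\xi'$ otherwise. The maps $(\xi,\xi')\mapsto(\xi^\sigma,\xi^{-\sigma})$ form a finite group preserving $P\otimes P$. Given $(\xi,\xi',z)$, draw $\sigma$ with probability proportional to $e(\xi^\sigma,z)e(\xi^{-\sigma},z)$. This resamples the pair within its orbit, so $(\xi^\sigma,\xi^{-\sigma},z)$ again has law $\mathbb P$. Therefore, for any measurable set $S$,

$$2\operatorname{Cov}(1_S(\mathbf w),\iota\mid z)=E\big[(1_S(\mathbf w^\sigma)-1_S(\mathbf w^{-\sigma}))(\iota^\sigma-\iota^{-\sigma})\mid z\big]. \tag{M3}$$

The supremum of the left side over $S$ is $2\theta(1-\theta)\Delta_0$.

*Step 2: bonds.* Fix a state $r^\circ$. For $1\le j\le t$, let $x_t^j$ be the signal at time $t$ when the state at time $t-j$ is replaced by $r^\circ$. Put $x_t^{t+1}=x_t$. Then $|x_t^{j+1}-x_t^j|\le Bc^j$. With $g_t(x)=y_t\cdot x-|x|^2/2$, define

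$$h_{tj}(\sigma)=\sum_{\pm}\big[g_t(x_t^{j+1}(\xi^{\pm\sigma}))-g_t(x_t^{j}(\xi^{\pm\sigma}))\big].$$

This function depends only on $\sigma_{t-j},\dots,\sigma_t$, and is unchanged when all of these are reversed. The sum $\sum_\pm g_t(x^1_t(\xi^{\pm\sigma}))$ does not depend on $\sigma$. Hence the law of $\sigma$ is proportional to $\exp\sum_{t,j} h_{tj}(\sigma)$.

Put $\gamma_{tj}=2\max_\sigma|h_{tj}|$ and $\tilde h_{tj}=h_{tj}+\gamma_{tj}/2\in[0,\gamma_{tj}]$. Given $\sigma$, declare each *bond* $(t,j)$ open independently, with probability $1-e^{-\tilde h_{tj}(\sigma)}$. Given the bonds, the law of $\sigma$ is proportional to

$$\prod_{(t,j)\text{ open}}\big(e^{\tilde h_{tj}(\sigma)}-1\big).$$

Say that $(t,j)$ *covers* the $j$ integers $t-j+1,\dots,t$. Suppose that some $\tau\in\{1,\dots,m/2\}$ is covered by no open bond. Reversing $\sigma_0,\dots,\sigma_{\tau-1}$ then preserves this law and changes the sign of the integrand in (M3). Let $\mathcal E$ be the event that all of $1,\dots,m/2$ are covered by open bonds. We have shown that

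$$2E[\theta(1-\theta)\Delta_0]\le\mathbb P(\mathcal E). \tag{M4}$$

*Step 3: the size of the bonds.* We have $\gamma_{tj}\le4Bc^j(B+M_{tj})$, where $M_{tj}$ is the maximum of $|y_t\cdot u|$ over at most $2^{j+1}$ vectors of norm at most one. These vectors are determined by $\xi,\xi',a_1,\dots,a_t$. Their number does not depend on any dimension.

Under $\mathbb Q$, condition on $\xi,\xi'$ and everything preceding $y_t$. Then $Ee^{sM_{tj}}\le2^{j+2}e^{s^2/2}$ for every $s>0$. Hölder's inequality, with weights proportional to $c^{j/2}$, gives

$$E\exp\sum_jc^{-j/2}\gamma_{tj}\le C,$$

because $\sum_j jc^{j/2}<\infty$. Thus $\Xi=\sum_{t,j}c^{-j/2}\gamma_{tj}$ satisfies $E_{\mathbb Q}e^\Xi\le C^m$. By (M2), Cauchy–Schwarz and Markov's inequality, there is $C_0=C_0(c,B)$ with

$$\mathbb P(\Xi>C_0m)\le e^{-m}.$$

*Step 4: an uncovered point.* Fix $(\xi,\xi',z)$ with $\Xi\le C_0m$. Whatever $\sigma$ is, opening bonds independently with probabilities $1-e^{-\gamma_{tj}}$ can only make $\mathcal E$ more likely. We use these probabilities.

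Put $\vartheta=c^{-1/4}$, and choose an integer $j_0\ge1$ with $C_0c^{j_0/4}\le(\log\vartheta)/16$. Call a bond *long* if $j>j_0$. The total length $X$ of the open long bonds satisfies

$$E\vartheta^X\le\exp\sum_{t,\,j>j_0}\gamma_{tj}\vartheta^j\le\vartheta^{m/16}.$$

Hence $X\le m/8$, except with probability at most $\vartheta^{-m/16}$.

The *load* of a point is the sum of $\gamma_{tj}$ over all bonds covering it. The total load is $\sum j\gamma_{tj}\le C_1m$, with $C_1=C_1(c,B)$. So at most $m/8$ points have load above $8C_1$.

Condition on the long bonds, and suppose $X\le m/8$. At least $m/4$ of the points $1,\dots,m/2$ have load at most $8C_1$ and are covered by no open long bond. At least $m/(4j_0)$ of them lie in one residue class modulo $j_0$. No short bond covers two of these. They therefore remain uncovered independently, each with probability at least $e^{-8C_1}$. Consequently

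$$\mathbb P(\mathcal E)\le e^{-m}+\vartheta^{-m/16}+(1-e^{-8C_1})^{m/(4j_0)}.$$

Finally, $E[\theta/(1-\theta)]\le C$ by Lemma 1(a). Since $\Delta_0\le1$, Cauchy–Schwarz and (M4) give

$$\int\Delta_0L^\nu\pi\,d\mu=2E[\theta\Delta_0]\le C\,\mathbb P(\mathcal E)^{1/2}.\qquad ∎$$

We turn to estimation. The constants in the next lemma are absolute.

**LEMMA 2:** Let $X\in\mathbb R^q$ be random, with $|X|^2\le K$ for a known integer $K\ge1$. Put $L(y)=E\exp(y\cdot X-|X|^2/2)$. Let $Y=X+N$, with $N$ an independent standard Gaussian vector. From $q^2C^K$ independent copies of $Y$, one can compute in $q^4C^K$ operations a function $\hat L$ with

$$E\|\hat L-L\|\le e^{-K}$$

in the $L^2$ norm of standard Gaussian measure. An evaluation of $\hat L$ takes $qC^K$ operations. ♦

**PROOF:** Put $x=X/\sqrt K$ and $\Gamma_l=Ex^{\otimes l}$. Tensors carry the Euclidean norm, and $\langle\cdot,\cdot\rangle$ is bilinear. Let $g$ be an independent standard Gaussian vector, and put $\zeta=(Y+ig)/\sqrt K$. For every real tensor $\Gamma$ of order $j\le16K$,

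$$E\langle\Gamma,\zeta^{\otimes j}\rangle=\langle\Gamma,\Gamma_j\rangle,\qquad \big(E|\langle\Gamma,\zeta^{\otimes j}\rangle|^2\big)^{1/2}\le7^j|\Gamma|. \tag{M5}$$

To see this, symmetrize $\Gamma$, condition on $X$, and expand in powers of $Z=N+ig$. Terms of positive degree have mean zero, since the law of $Z$ is invariant under multiplication by complex scalars of modulus one. For symmetric $\Gamma'$ of order $l$, Wick's formula gives $E|\langle\Gamma',Z^{\otimes l}\rangle|^2=2^ll!\,|\Gamma'|^2$. As $2^ll!/K^l\le32^l$ and $|x|\le1$, the binomial expansion has $L^2$ norm at most $(1+\sqrt{32})^j|\Gamma|$.

*Compression.* Fix an integer $s$. We construct maps $U_j$ from tensors of order $j\le8K$ to spaces of dimension at most $s$, each with orthonormal rows. Start from $U_0=1$. Given $U_{j-1}$, put

$$b=(U_{j-1}x^{\otimes(j-1)})\otimes x,\qquad\Sigma=Ebb^T.$$

Then $\operatorname{tr}\Sigma\le1$. Form $\hat\Sigma$ by replacing $x$ with $\zeta$ in $bb^T$, averaging over fresh observations, and taking real parts. By (M5), $q^2s^4C^K$ observations give $E\|\hat\Sigma-\Sigma\|\le1/s$ in operator norm.

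Let the rows of $P_j$ be the leading $s$ eigenvectors of $\hat\Sigma$, or all of them if there are fewer. Put $U_j=P_j(U_{j-1}\otimes I)$ and $Q=I-P_j^TP_j$. Weyl's inequality gives

$$\|Q\Sigma Q\|\le1/s+2\|\hat\Sigma-\Sigma\|.$$

For a scalar random variable $f$ we have $|E(fQb)|^2\le\|Q\Sigma Q\|\,Ef^2$. Summing over the entries $f$ of $x^{\otimes(l-j)}$ gives

$$|E(Qb\otimes x^{\otimes(l-j)})|\le\|Q\Sigma Q\|^{1/2}.$$

The left side is the distance between the images of $\Gamma_l$ under the successive projections $U_{j-1}^TU_{j-1}\otimes I$ and $U_j^TU_j\otimes I$. Summing over $j\le l$ and averaging over the observations, we get

$$E|\Gamma_l-U_l^TU_l\Gamma_l|\le8K\sqrt{3/s}.$$

Let $\beta_l$ be the average of $\operatorname{Re}U_l\zeta^{\otimes l}$ over another fresh sample of the same size. By (M5), the tensor $\hat\Gamma_l=U_l^T\beta_l$ satisfies $E|\hat\Gamma_l-\Gamma_l|\le CK/\sqrt s$.

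No large tensor is ever formed. The vectors $u_l=U_l\zeta^{\otimes l}$ obey the recursion $u_l=P_l(u_{l-1}\otimes\zeta)$, and $\langle\hat\Gamma_l,\zeta^{\otimes l}\rangle=\beta_l^Tu_l$.

*Reconstruction.* Define

$$f(y,g)=\operatorname{Re}\sum_{l\le8K}\frac{K^l}{l!}\Big\langle\Gamma_l,\Big(\frac{y+ig}{\sqrt K}\Big)^{\otimes l}\Big\rangle,$$

and define $\hat f$ in the same way from $\hat\Gamma_l$. Since $\exp(y\cdot X-|X|^2/2)=E_g\exp((y+ig)\cdot X)$, the function $E_gf$ is the Hermite expansion of $L$ up to degree $8K$. The squared remainder is

$$\sum_{l>8K}K^l|\Gamma_l|^2/l!\le2^{-8K}e^{2K}\le e^{-2K}/4.$$

Draw independent copies $g_1,\dots,g_s$ of $g$ once, and put $\hat L(y)=s^{-1}\sum_j\hat f(y,g_j)$. Apply (M5) with $X=0$, both to $\hat f-f$ and to the sampling variance of $f$. This gives $E\|\hat L-E_gf\|\le C^K/\sqrt s$. A sufficiently large $s$ of the form $C^K$ completes the proof, and the operation counts follow from the construction. ∎

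The next lemma evaluates (2.4). For $F$ with values in $[0,\Lambda]$, let $W_0=F$. For a partial block $z$ with $j\ge1$ periods remaining, let

$$Q_j(z,a)=E_yW_{j-1}(z,a,y),\qquad W_j(z)=\min_aQ_j(z,a).$$

Thus $W_m=\operatorname{Val}F$.

**LEMMA 3:** For each integer $l\ge0$ there are random estimates $\hat Q_{j,l}$ and $\hat W_{j,l}=\min_a\hat Q_{j,l}$ such that, for every $z$,

$$\big(E\max_a|\hat Q_{j,l}(z,a)-Q_j(z,a)|^2\big)^{1/2}\le(7\sqrt k)^j\,2^{-l}\Lambda.$$

They evaluate $F$ at no more than $(4k)^j32^l$ points, and these points do not depend on $F$. ♦

**PROOF:** Put $\hat W_{j,-1}=0$, and $\hat W_{0,l}=F$ for $l\ge0$. Let $\hat Q_{j,l}(z,a)$ be the sum over $i=0,\dots,l$ of the average of $16^{l-i}$ independent copies of

$$\hat W_{j-1,i}(z,a,y)-\hat W_{j-1,i-1}(z,a,y).$$

Each copy uses one fresh Gaussian $y$, shared by its two terms, and fresh draws in the recursive calls.

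Suppose that $\hat W_{j-1,i}$ has root mean square error at most $M2^{-i}$ for all $i\ge-1$, where $M=(7\sqrt k)^{j-1}\Lambda$. This is immediate if $j=1$ or $i=-1$. The expectations telescope, so the bias of $\hat Q_{j,l}$ is at most $M2^{-l}$. Its standard deviation is at most

$$\sum_{i\le l}4^{-(l-i)}\,3M2^{-i}\le6M2^{-l}.$$

The maximum over $k$ controls costs a factor $\sqrt k$, and the same bound then holds for $\hat W_{j,l}$. The count of evaluations follows by induction from

$$k\sum_{i\le l}16^{l-i}\cdot2(4k)^{j-1}32^i\le(4k)^j32^l.\qquad ∎$$

From now on, fix an even $m\ge2$ and put

$$H=\lceil e^{\lambda m/2}\rceil,\qquad n=Hm,\qquad D^2=k^me^{B^2m},\qquad\Lambda=D^2n^2e^m.$$

Each of these is at most $k^{Cm}$. An *episode* consists of $H$ blocks. We first show that the choice of initial state in $J_n$ is worth little.

**LEMMA 4:** From any initial state, some controller applies control 1 throughout the first block and has expected episode loss at most $J_n+Cne^{-\lambda m/4}$. ♦

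**PROOF:** Fix a state $r'$ and a controller $\pi$, with expected episode loss $J\le n$ from $r'$. We imitate them by rejection sampling, using knowledge of the system.

After the first block, conduct trials as follows. Let $\nu'$ be the current conditional law of the state. Run the first block of $\pi$, observe $z$, and accept it with probability

$$\min\{1,\;L^{r'}(z)/(\sqrt H\,L^{\nu'}(z))\}.$$

After acceptance, continue $\pi$ as though $z$ had been its first block. After rejection, begin a new trial.

Since $\min(s,t)\ge t-t^2/s$, Lemma 1(a) shows that each trial succeeds with conditional probability at least $(1-C/\sqrt H)/\sqrt H$. We may suppose $\sqrt H\ge2C$, for otherwise the lemma is trivial. The expected loss in the first block and the trials is then at most $m+2m\sqrt H$.

Given success, $z$ has density at most $(1+2C/\sqrt H)L^{r'}\pi$, and the state has law $\Pi^{\nu'}_z$. By Lemma 1(b), the expected remaining loss of $\pi$ is a nonnegative $Cn$-Lipschitz function of that state. By Theorem 3.4, its mean is at most

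$$(1+2C/\sqrt H)(J+Cne^{-\lambda m}).$$

Stopping at period $n$ can only lower the total loss. Take $J$ sufficiently close to $J_n$, and use $H^{-1/2}\le e^{-\lambda m/4}$. ∎

**The rule: experimentation.** Let $\nu$ be the law of the state after $b$ periods of control 1 from $r^\circ$, with $b$ specified below. Define $p$ by (2.3). Write $L_1,L_2$ for $L^\nu$ on one and two blocks. From here on, $\|\cdot\|$ is the norm of $L^2(\mu)$ or $L^2(\mu\otimes\mu)$. Jensen's inequality and Gaussian integration give

$$\|L^r\|\le D,\qquad\|p(\cdot|z)\|\le D,\qquad\|1/L_1\|\le D^3. \tag{M6}$$

For each of the $k^{2m}$ control words, repeatedly apply control 1 for $b$ periods, then apply the word and record the $2m$ outputs.

Put $\delta=e^{-m}/(3D^6n)$. Choose an integer $K\ge2mB^2$ with $k^{2m}e^{-K}\le\delta^2$ and $K\le Cm\log k$. Apply Lemma 2 to the records for each word of length $2m$. For each word of length $m$, apply it to the first halves of the records for one extension of that word. This gives $\hat L_2$ and $\hat L_1$. Set

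$$\hat p(z'|z)=\hat L_2(z,z')/\max\{\hat L_1(z),\delta\},\qquad\hat\varepsilon=D^2n\|\hat p-p\|.$$

Writing $M$ for the denominator, we have $\hat p-p=(\hat L_2-L_2)/M+p\,(L_1-M)/M$. Also

$$|L_1-M|/M\le|\hat L_1-L_1|/\delta+1\{L_1<\delta\}.$$

Hence (M6) gives

$$\|\hat p-p\|\le\|\hat L_2-L_2\|/\delta+D\|\hat L_1-L_1\|/\delta+D^4\delta.$$

If the records were independent and each started from $\nu$, we would therefore have $E\hat\varepsilon\le3D^6n\delta=e^{-m}$.

By contraction and Lemma 1(b), the law of each actual record given the past is within $Cc^b$ of this ideal law in total variation. There are at most $v^2k^{Cm}$ records. Choose $b\le C(\log v+m\log k)$ so that these errors total at most $e^{-m}$. Experimentation then lasts at most $v^3k^{Cm}$ periods, and

$$E\min(1,\hat\varepsilon)\le2e^{-m}. \tag{M7}$$

**The rule: an episode.** Choose the level $l$ in Lemma 3 so that the error is at most $\eta=e^{-m}/D^2$ for all $j\le m$. Each estimate then uses at most $k^{Cm}$ points.

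Put $\Psi_H=0$. For $h=H-1,\dots,1$, define

$$G_h=\ell+\Psi_{h+1},\qquad F_{h,z}=p(\cdot|z)G_h,\qquad \hat F_{h,z}=\hat p(\cdot|z)G_h\ \text{ truncated to }[0,\Lambda].$$

Let $\Psi_h(z)$ be the estimate of $\operatorname{Val}\hat F_{h,z}$ from Lemma 3, truncated to $[0,(H-h)m]$. At stage $h$ the same draws serve for every $z$. We call them the *mesh* of that stage. Meshes are drawn independently for each stage and each episode.

Working backward, store $\Psi_{h+1}$ at the evaluation points of stage $h$. Any further value $\Psi_h(z)$ can then be computed from this table with $k^{Cm}$ evaluations of $\hat p$. Building all the tables takes $vk^{Cm}$ operations.

In the first block, apply control 1. In block $h+1$, having observed the preceding block $z_h$, use $\hat F_{h,z_h}$ as the function $F$ of Lemma 3. In each period, estimate the current values $Q_j$ with fresh draws, and choose a control with the least estimate. This takes $vk^{Cm}$ operations per period.

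**LEMMA 5:** For fixed $\hat p$ and any initial state, the expected loss in an episode is at most

$$J_n+Cn\big(e^{-\lambda m/4}+\min(1,\hat\varepsilon)\big).\quad ♦$$

**PROOF:** By A.3, $G_h$ has root mean square at most $n$ whenever the signals have norm at most $2B$. In particular $\|G_h\|\le Dn$. Also, $e(\xi,z)^2$ is at most $e^{B^2m}$ times the likelihood ratio for the doubled signals. Jensen's inequality therefore gives $\|F_{h,z}\|\le Dn$. It follows that

$$\alpha_h(z):=\int|\hat F_{h,z}-F_{h,z}|\,d\mu\le Dn\,\|\hat p(\cdot|z)-p(\cdot|z)\|+D^2n^2/\Lambda.$$

Let $\beta_h(z)$ be the absolute error of the mesh estimate of $\operatorname{Val}\hat F_{h,z}$. The mesh of stage $h$ is independent of $\Psi_{h+1}$, so $E\beta_h(z)^2\le\eta^2$ for every $z$. Since $\operatorname{Val}F_{h,z}$ lies in $[0,(H-h)m]$,

$$|\Psi_h(z)-\operatorname{Val}F_{h,z}|\le\alpha_h(z)+\beta_h(z). \tag{M8}$$

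Consider either the learner or the controller of Lemma 4. Given the meshes, the density of $z_h$ is a mixture of functions $L^r\pi$, and so has norm at most $D$. The total mass of $\mu$ is at most $D^2$. By Cauchy–Schwarz,

$$E\alpha_h(z_h)\le\hat\varepsilon+e^{-m},\qquad E\beta_h(z_h)\le D\,E\|\beta_h\|\le D^2\eta=e^{-m}. \tag{M9}$$

Now condition on the meshes, the observations through block $h$, and the state $r$ at the start of block $h$. Let $\pi'$ be the controller used in the next block. By Lemma 1(b), the function $g(r')=\int G_hL^{r'}\pi'\,d\mu$ is $Cn$-Lipschitz. The conditional mean of $G_h(z_{h+1})$ is $\int g\,d\Pi^r_{z_h}$, whereas $\int F_{h,z_h}\pi'\,d\mu=\int g\,d\Pi^\nu_{z_h}$. Theorem 3.4 gives

$$\Big|EG_h(z_{h+1})-E\int F_{h,z_h}\pi'\,d\mu\Big|\le Cne^{-\lambda m}. \tag{M10}$$

For every $\pi'$, the integral in (M10) is at least $\operatorname{Val}F_{h,z_h}$. Each of the learner's $m$ choices exceeds the least value of $Q_j$ by at most $2\eta$ in expectation. For the learner, the integral is therefore at most $\operatorname{Val}F_{h,z_h}+2\alpha_h(z_h)+2m\eta$.

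Combining (M8)–(M10), we find that

$$E\big[\ell(z_{h+1})+\Psi_{h+1}(z_{h+1})-\Psi_h(z_h)\big]$$

is at most $C(ne^{-\lambda m}+\hat\varepsilon)$ for the learner. For the controller of Lemma 4 it is at least $-C(ne^{-\lambda m}+\hat\varepsilon)$.

Sum over $h$. The two controllers have the same first block, so the terms $E\ell(z_1)$ and $E\Psi_1(z_1)$ agree. The learner's expected loss thus exceeds the other's by at most $CH(ne^{-\lambda m}+\hat\varepsilon)$. Now use Lemma 4, the bounds $H\le2e^{\lambda m/2}$ and $H\le n$, and the fact that expected episode loss never exceeds $n$. ∎

**PROOF OF THEOREM 3.2:** (a) For fixed $m$, experiment and then run episodes indefinitely. The experimentation and one incomplete episode have expected loss at most $v^3k^{Cm}$. By Lemma 5, (M7) and superadditivity of $J$, the regret from any state and at any horizon $T$ is at most

$$Ce^{-\lambda m/4}T+v^3k^{C_2m}, \tag{M11}$$

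where $C_2=C_2(c,B)$. Enlarge $C_2$ so that no period needs more than $v^4k^{C_2m}$ operations.

Restart at each period $2^i$, using the largest even $m$ with $k^{C_2m}\le2^{i/4}$. If this is $m=0$, use arbitrary controls, for which (M11) is trivial. Since $m\ge i\log2/(4C_2\log k)-2$, the regret over all or part of this epoch is at most

$$C\,2^{i(1-\kappa/\log k)}+v^32^{i/4}$$

for some $\kappa=\kappa(c,B)\le(\log2)/2$. Sum over epochs, using superadditivity again and $v^3T^{1/4}\le v^6+\sqrt T$.

(b) Let $\pi$ be a controller with values in $[0,1]$. Run it internally, but apply each control rounded to a grid of $k$ equally spaced points. For the same disturbances and intended controls, every signal changes by at most $C/k$.

Identity (M1) holds for any control set, with $\pi\,d\mu$ read as the law under zero signal. For $k\ge n$, the calculation in Lemma 1 therefore bounds by $Cn/k^2$ the chi-square divergence between the two laws of intended controls and outputs over an episode. Together with A.3 and A.4(b), this shows that restriction to the grid increases $J_n$ by at most $Cn^{3/2}/k$.

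The episode length $n$ does not depend on $k$. Take $k=\lceil ne^m\rceil$, so that $\log k\le Cm$. Lemma 5 then holds with the value $J_n$ for the full interval, and (M11) holds with $e^{C_3m^2}$ in place of $k^{C_2m}$, for some $C_3=C_3(c,B)$. In epoch $i$, use the largest even $m$ with $e^{C_3m^2}\le2^{i/4}$, and sum as before. ∎

**PROOF OF COROLLARY 3.3:** Let $S_T$ be the total loss through period $T$. Divide time into intervals of any fixed length $n$. Under any controller, each interval's loss has conditional mean at least $J_n$ and second moment at most $n^2$. The martingale strong law gives $\liminf S_T/T\ge J_n/n$ almost surely. Letting $n\to\infty$ proves the first assertion.

For the learner, write the regret bound as $T\varepsilon_T$, so that $ES_T/T\le\ell^*+\varepsilon_T$. Restarting the learner every $n$ periods shows that $\ell^*\le J_n/n+\varepsilon_n$. With $n=\lfloor\sqrt T\rfloor$, the martingale just considered has variance at most $Tn$. Hence

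$$E(\ell^*-S_T/T)_+\le\varepsilon_n+2T^{-1/4},$$

and so

$$E|S_T/T-\ell^*|\le\varepsilon_T+2\varepsilon_n+4T^{-1/4}.$$

This is summable along $T=\lceil q^j\rceil$ for every $q>1$, which gives almost sure convergence along that sequence. Since $S_T$ is nondecreasing, letting $q\downarrow1$ completes the proof. ∎

**PROOF OF THEOREM 3.5:** In (a) and (b), take $\ell=1\{y<0\}$. A signal $x\in[0,1]$ lowers the expected loss below $1/2$ by an amount between $x/3$ and $x/2$.

(a) Let the state list the last $m$ controls, most recent first. Two states that first differ in position $j$ are at distance $c^{j-1}$. For a word $u\in\mathcal A^m$, let $\omega_u=c^m1\{r=u\}$. Then A.1 holds. Take $m=\lceil2\log T/\log k\rceil$, so that $k^m\ge T^2$ and $m\le4\log T$.

Run the learner from a fixed state with zero signal. It visits at most $T$ states in periods $1,\dots,T$, so some $u$ is visited with probability at most $1/T$. The system with signal $\omega_u$ behaves identically until the first visit. In that system, the expected number of visits is therefore at most one.

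A controller that repeats $u$ makes at least $\lfloor T/m\rfloor$ visits. As $T/m\ge5$, the regret is at least

$$c^m\big(\lfloor T/m\rfloor/3-1/2\big)\ge c^mT/(6m),$$

which gives the stated bound.

(b) Use the same shift on $[0,1]^m$, with $d(r,r')=\max_jc^{j-1}|r_j-r'_j|$. For each of the $k^m$ centers $u$ of the grid cubes of side $1/k$, put

$$\omega_u(r)=c^m\min_j\big(1/(2k)-|r_j-u_j|\big)_+.$$

These functions are 1-Lipschitz and are positive on disjoint sets. Take $m=\lceil\sqrt{\log T}\,\rceil$ and $k=\lceil e^{2m}\rceil$. The argument of (a) gives regret at least $c^mT/(12km)\ge Te^{-C\sqrt{\log T}}$.

(c) Let $V_t$ be uniform on $T^2$ points of $[0,1]$, and let $f$ map these points to $\{1,2\}$. Put

$$\rho((r_1,r_2),a,w)=(w,1\{a\ne f(r_1)\}),\qquad\omega(r)=(r_1,cr_2)/2,\qquad\ell=1\{y_2>0\}.$$

Give distinct states distance 1 if their first coordinates differ, and distance $c$ otherwise. Then A.1 holds. A controller that knows $f$ has no loss, so $J_T=0$.

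Choose $f$ uniformly at random. For $2\le t\le T$, the value $V_{t-1}$ is new with probability at least $1-1/T$. The learner then errs with probability $1/2$. For some $f$, its expected loss is therefore at least $(T-1)(1-1/T)/2\ge T/2-1$. ∎
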